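# Differentiability at Optimal Controls and Convergence of Discrete Bouligand Subdifferentials for Total Variation-Based Variational Inequalities on Convex Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality of the second kind that couples the Laplacian with the total variation (Bingham pipe flow), on a bounded convex planar domain with piecewise smooth boundary. Its solution operator has kinks, even at smooth controls. We prove that optimal controls avoid them. For distributed control problems with a $C^1$ state cost and a strongly convex control cost $\int j(u)$, which may include constant control bounds, the solution operator is Fréchet differentiable at every local minimizer, and a classical KKT system holds. Nothing is assumed about the active or biactive set. The corresponding statement is false in one dimension.

The proof passes through the discrete problem. For linear finite elements on quasi-uniform meshes and any control $u\in H^1$, we show that the solution operator is differentiable at $u$ if and only if the discrete Bouligand subdifferentials shrink to one explicit operator as the mesh is refined and the controls tend to $u$ in $L^s$, $s>2$.

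## 1. Introduction

This paper asks whether the nonsmoothness of total variation-based variational inequalities (VI) is present at the solutions of the associated optimal control problems. We consider the VI

$$y\in H_0^1(\Omega),\qquad \int_\Omega \nabla y\cdot\nabla(v-y)+|\nabla v|-|\nabla y|\,dx\ \ge\ \langle u,v-y\rangle\quad\forall v\in H_0^1(\Omega),\tag{1.1}$$

which describes Bingham flow through a pipe with cross-section $\Omega\subset\mathbb R^2$. With $S$ its solution operator, the control problem is

$$\min_{u\in L^2(\Omega)}\ J(S(u))+\int_\Omega j(u)\,dx.\tag{1.2}$$

Here $J\in C^1(H_0^1(\Omega))$, and $j:\mathbb R\to(-\infty,\infty]$ is proper, lower semicontinuous and strongly convex. This covers a Tikhonov term, with or without an $L^1$ term and constant bounds.

Since the work of Mignot and Puel on obstacle problems [19, 20], optimality conditions for VIs have been designed for the case that $S$ is not differentiable at the minimizer. For VIs of the second kind, optimality systems were obtained by regularization in [12], and through directional derivatives, for the $L^1$-norm, in [14]. An abstract criterion for directional differentiability is given in [9]. For (1.1), Christof and Meyer [8] and Christof [6] obtained directional differentiability under structural assumptions on the solution and its active set. These assumptions are not known to hold at optimal controls.

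De los Reyes [13] avoided such assumptions by treating the discrete total variation. He computed the directional derivative, derived strong stationarity in the absence of control constraints, and used Bouligand subgradients in the trust-region method of [7]. In his Bingham experiment the method converges superlinearly, as it would for a smooth problem. Two questions arise. Do the discrete Bouligand derivatives have a limit under mesh refinement? And is the continuous problem nonsmooth at its solutions at all?

For bounded convex domains with piecewise smooth boundary we give the following answers.

i) At a control $u\in H^1(\Omega)$, the operator $S$ is differentiable if and only if an explicit cone $\mathcal K_0(u)$ is trivial. This is also equivalent to the convergence in operator norm of all discrete Bouligand derivatives to the solution operator of a linear weighted problem (Theorem 4.5). The discretization uses linear elements on quasi-uniform meshes, and the controls tend to $u$ in $L^s$, $s>2$.

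ii) Every local minimizer of (1.2) has these properties. Hence $S:L^2(\Omega)\to H_0^1(\Omega)$ is Fréchet differentiable there, and a classical KKT system holds, also under constant control bounds (Theorem 5.2).

iii) As the mesh is refined and the controls approach a local minimizer in $L^s$, all discrete Bouligand adjoint states converge to the same continuous adjoint state (Corollary 5.3).

The reason for ii) is geometric. A kink of $S$ requires a nested family of closed curves of curvature $\pm u$ inside the active set. Optimality forces these curves to be circles whose curvature does not increase inwards, which is impossible. The main difficulty in i) is that we have no information on the convergence of the discrete active sets.

Several tools go back to earlier work. The $H^2$ bound in Lemma 2.1 is due to Brezis [5], and its truncated form follows the level-set technique of Cianchi and Maz'ya [10]. Lemma 3.1 slightly refines the classical $O(h^{1/2})$ estimate [17]. We treat level curves in the spirit of [1] and use the structure theorems of [2, 3]. The barrier in Lemma 4.1 adapts the strict subsolutions of weak KAM theory [16]. For the related link between planar total variation and optimal transport, see [15].

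Section 2 introduces the linearized problem and the tools on level curves. Sections 3 and 4 identify the limits of discrete derivatives on the inactive and the active set, respectively. Section 5 treats the control problem, and Section 6 gives two examples.

## 2. The variational inequality and its linearization

We use the following assumptions and notation throughout.

- $\Omega\subset\mathbb R^2$ is a bounded convex domain with piecewise smooth boundary. The space $V=H_0^1(\Omega)$ has the norm $\|\nabla v\|_2$, and its elements are extended by zero.
- $\{\mathcal T_h\}$ is a shape-regular, quasi-uniform family of triangulations of convex polygons $\Omega_h\subset\Omega$, with boundary nodes on $\partial\Omega$ and $|\Omega\setminus\Omega_h|\le Ch^2$. We write $V_h\subset H_0^1(\Omega_h)$ for the continuous piecewise affine functions and $I_h$ for nodal interpolation.
- $X^\perp=(-X_2,X_1)$, $X\wedge Y=X^\perp\cdot Y$ and $\nabla^\perp v=(\nabla v)^\perp$. The function $\rho_\delta$ is a standard radial mollifier.

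Put $g(X)=\frac12|X|^2+|X|$. Then $y=S(u)$ minimizes $\int g(\nabla v)-\langle u,v\rangle$, and $S:V^*\to V$ is $1$-Lipschitz. The solution is characterized by the existence of a *slack variable* $q$, in general not unique, with

$$-\operatorname{div}(\nabla y+q)=u,\qquad q\cdot\nabla y=|\nabla y|,\qquad |q|\le1.\tag{2.1}$$

We write

$$w=|\nabla y|,\qquad \mathcal I=\{w>0\},\qquad \mathcal A=\{w=0\},\qquad \varphi=-\operatorname{div}q=u+\Delta y,$$

and call $\mathcal I$ and $\mathcal A$ the inactive and the active set. Let $a$ be the symmetric bilinear form given by

$$a(v,v)=\int_\Omega e(v),\qquad e(v)=|\nabla v|^2+1_{\mathcal I}\frac{(q\wedge\nabla v)^2}{w}.$$

By Fatou's lemma,

$$W=\{v\in V:\ a(v,v)<\infty,\ \nabla v=0\text{ a.e. in }\mathcal A\}$$

is a Hilbert space with scalar product $a$. For $f\in V^*$ we define $G(u)f=\eta$ by

$$\eta\in W,\qquad a(\eta,v)=\langle f,v\rangle\quad\forall v\in W.\tag{2.2}$$

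The obstruction to differentiability will be the cone

$$\mathcal K_0(u)=\{v\in V:\ \nabla v=0\text{ a.e. in }\mathcal I,\ \ q\cdot\nabla v=|\nabla v|\text{ a.e.}\}.$$

It does not depend on the choice of $q$, since the last condition means $\langle\varphi,v\rangle=\int|\nabla v|$.

Replacing $V$ by $V_h$ defines the $1$-Lipschitz operator $S_h$, a piecewise constant slack variable $q_h$, and $\mathcal A_h$, $a_h$, $W_h$, $G_h(u)$. This is the problem of [13] with $(\mathbb Ky)_T=|T|\,\nabla y|_T$. By [13, Section 2], $S_h$ is directionally differentiable, and $\eta=S_h'(u;f)$ solves

$$\eta\in\mathcal K_h,\qquad a_h(\eta,v-\eta)\ge\langle f,v-\eta\rangle\quad\forall v\in\mathcal K_h,$$

where $\mathcal K_h=\{v\in V_h: q_h\cdot\nabla v=|\nabla v|\text{ in }\mathcal A_h\}$. If $S_h$ is differentiable at $u$, then $\pm\eta\in\mathcal K_h$. Hence $\eta\in W_h$ and

$$S_h'(u)=G_h(u).\tag{2.3}$$

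The operator $S_h$ factors through the finite-dimensional space $V_h^*$. Its *Bouligand subdifferential* $\partial_BS_h(u)$ is the set of limits of derivatives $S_h'(u_m)$ with $u_m\to u$, and one may take $u_m\in u+V_h$. We do not use the description of this set by partitions given in [13, Section 3].

**Lemma 2.1.** *If $u\in L^2(\Omega)$, then $\|y\|_{H^2}\le C\|u\|_2$. Moreover, for all $u_0\in H^1(\Omega)$ and $\varepsilon>0$,*

$$\int_{\{0<w<\varepsilon\}}|D^2y|^2+\frac{(q\wedge\nabla w)^2}{w}\ \le\ C\big(\varepsilon\|u_0\|_{H^1}+\|u-u_0\|_2\|u\|_2\big).\tag{2.4}$$

*Proof.* First replace $\Omega$ by a smooth convex subdomain, $u$ by a smooth function, and $g$ by $g_\delta(X)=\frac12|X|^2+(\delta^2+|X|^2)^{1/2}$. Then $y$ is smooth up to the boundary.

Let $\sigma=g_\delta'(\nabla y)$, and let $X$ be the projection of $\nabla y$ onto the closed disc of radius $\varepsilon$. On the boundary both fields are normal and point the same way. With the outer normal $n$ and the boundary curvature $\varkappa\ge0$, integration by parts gives

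$$\int_\Omega \operatorname{div}\sigma\operatorname{div}X-\operatorname{tr}(D\sigma\,DX)=\int_{\partial\Omega}\varkappa\,(\sigma\cdot n)(X\cdot n)\ge0 .$$

Put $H=D^2y$ and $A=g_\delta''(\nabla y)$. Then $DX=PH$, where $0\le P\le I$ and $P=I$ on $\{w\le\varepsilon\}$. Thus $\operatorname{tr}(D\sigma\,DX)=\operatorname{tr}(AHPH)\ge0$. If $\tau$ is a unit vector orthogonal to $\nabla y$, then $A\ge I+(\delta^2+w^2)^{-1/2}\tau\otimes\tau$. Consequently,

$$\int_{\{w<\varepsilon\}}|H|^2+\frac{|H\tau|^2}{(\delta^2+w^2)^{1/2}}\le-\int_\Omega u\operatorname{div}X .$$

For $\varepsilon=\infty$ this gives $\|H\|_2\le\sqrt2\|u\|_2$. For finite $\varepsilon$, split $u=u_0+(u-u_0)$ and integrate the first term by parts. Since $|X|\le\varepsilon$ and $|\operatorname{div}X|\le\sqrt2|H|$, we obtain the right-hand side of (2.4). Note also that $|\tau\cdot\nabla w|\le|H\tau|$.

Now let $\delta\to0$, let the data converge in $L^2$, and let the subdomains exhaust $\Omega$. Their trace constants stay bounded. The solutions converge in $V$ and weakly in $H^2_{\rm loc}$, and their gradients converge a.e. along a subsequence. The claims follow by lower semicontinuity. ∎

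In particular, for $u\in L^2(\Omega)$ we have $\varphi\in L^2(\Omega)$, and $D^2y=0$ and $\varphi=u$ a.e. in $\mathcal A$.

The next lemma multiplies a gradient by a cut-off function that varies little along its level curves.

**Lemma 2.2.** *Let $D\subset\Omega$ be open and convex, $z\in H_0^1(D)$, and $\chi\in H^1(D)$ with $0\le\chi\le1$. There exist $z^\pm\in H_0^1(D)$ and measurable functions $0\le\theta^-\le\chi\le\theta^+\le1$ such that*

$$\nabla z^\pm=\theta^\pm\nabla z,\qquad\|z^+-z^-\|_\infty\le\int_D|\nabla z\wedge\nabla\chi|.$$

*If $(D_m,z_m,\chi_m)$ are such triples, $z_m$ converges in $V$, and $\int|\nabla z_m\wedge\nabla\chi_m|\to0$, then $\|\nabla z_m^--\chi_m\nabla z_m\|_2\to0$.*

*Proof.* Suppose first that $z$ is piecewise affine with compact support and that $\chi$ is Lipschitz. For all but finitely many $r$, the set $\{z=r\}$ consists of finitely many disjoint simple closed polygons $\gamma$. Put $s_\gamma=1$ if $z$ increases towards the interior of $\gamma$, and $s_\gamma=-1$ otherwise. Define

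$$z^-=\int_{\mathbb R}\sum_{\gamma\subset\{z=r\}}s_\gamma\,\big(\min_\gamma\chi\big)\,1_{\operatorname{int}\gamma}\,dr,$$

and define $z^+$ with the maximum in place of the minimum. By the coarea formula, $\nabla z^\pm=\theta^\pm\nabla z$, where $\theta^-$ and $\theta^+$ equal this minimum and maximum on $\gamma$, and equal $\chi$ off the polygons. The same formula gives

$$|z^+-z^-|\le\int_{\mathbb R}\sum_\gamma\operatorname{osc}_\gamma\chi\,dr\le\int|\nabla z\wedge\nabla\chi|.$$

In general, approximate $z$ and $\chi$ in $H^1$ and take weak-$*$ limits of $\theta^\pm$.

In the last assertion, $z_m^+-z_m^-$ is bounded in $V$ and tends to zero uniformly, hence weakly in $V$. Therefore

$$\|\nabla z_m^--\chi_m\nabla z_m\|_2^2\le\int(\theta_m^+-\theta_m^-)|\nabla z_m|^2=(z_m^+-z_m^-,z_m)_V\to0.\qquad∎$$

**Lemma 2.3.** *Let $u\in H^1(\Omega)$. If $z\in V$ and $a(z,z)<\infty$, then $1_{\mathcal I}\nabla z$ is the gradient of an element of $W$. Moreover, the functions in $V$ whose gradient vanishes a.e. in $\{w\le\varepsilon\}$ for some $\varepsilon>0$ are dense in $W$.*

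*Proof.* Put $\chi_\varepsilon=\min\{(w/\varepsilon-1)_+,1\}$ and $L_\varepsilon=\{\varepsilon<w<2\varepsilon\}$. In $\mathcal I$ we have

$$|\nabla z\wedge\nabla w|\le|\nabla z||q\wedge\nabla w|+|q\wedge\nabla z||\nabla w|\le\big(w\,e(z)\,e(w)\big)^{1/2}.$$

By (2.4) with $u_0=u$, we have $\int_{L_\varepsilon}e(w)\le C\varepsilon$. Hence

$$\int|\nabla z\wedge\nabla\chi_\varepsilon|\le C\Big(\int_{L_\varepsilon}e(z)\Big)^{1/2}\to0\qquad(\varepsilon\to0).$$

Lemma 2.2 gives $z_\varepsilon\in V$ with $\nabla z_\varepsilon=\theta_\varepsilon\nabla z$, $0\le\theta_\varepsilon\le\chi_\varepsilon$, and $\nabla z_\varepsilon\to1_{\mathcal I}\nabla z$ in $L^2$. This proves the first claim. If $z\in W$, then $a(z-z_\varepsilon,z-z_\varepsilon)=\int_{\mathcal I}(1-\theta_\varepsilon)^2e(z)\to0$ by dominated convergence. ∎

**Lemma 2.4.** *Let $0\ne z\in V$. There is a nonnegative $\zeta\in V\cap C_c(\Omega)$, with $M=\max\zeta>0$, that has the following properties.*

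(a) *$\nabla\zeta=\theta\nabla z$ for a bounded function $\theta$ that does not change sign.*

(b) *Almost every $r\in(0,M)$ is a **good level**: $|\{\zeta=r\}|=0$, and there is a rectifiable Jordan curve $\gamma_r$ whose interior $D_r$ satisfies $\{\zeta>r\}\subset D_r\subset\{\zeta\ge r\}$. Up to an $\mathcal H^1$-null set, $\gamma_r$ is the essential boundary of $D_r$.*

(c) *Any $v\in H^1(\Omega)$ with $\nabla v\wedge\nabla\zeta=0$ is $\mathcal H^1$-a.e. constant on almost every $\gamma_r$.*

*Proof.* By [3] (see also [4, Appendix A]), $z$ is a countable sum of functions $f_i\in BV(\mathbb R^2)$ with $|Dz|=\sum|Df_i|$, such that almost every superlevel set of $f_i$ is indecomposable and has indecomposable complement. The equality of variations implies $Df_i=\theta_i\nabla z\,dx$ with $0\le\theta_i\le1$. Thus $f_i\in V$.

Choose $f=\pm f_i$ with $f_+\neq0$. By [2, Theorem 7] and [4, Proposition 2.17], a planar set of finite positive measure that is indecomposable and has indecomposable complement is, up to a null set, the interior of a rectifiable Jordan curve. This curve is its essential boundary up to an $\mathcal H^1$-null set. Let $D_r$ and $\gamma_r$ be obtained in this way from $\{f>r\}$, for almost every $r\in(0,\operatorname{ess\,sup}f)$.

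Given $v\in H^1(\mathbb R^2)$, take smooth $v_m$ with $\sum\|v_m-v\|_{H^1}<\infty$. By the coarea formula,

$$\int\!\!\int_{\gamma_r}\sum_m\big(|v_m-v|+|\nabla v_m-\nabla v|\big)\,d\mathcal H^1dr\le2\|\nabla f\|_2\sum_m\|v_m-v\|_{H^1}<\infty .$$

So on almost every $\gamma_r$ the $v_m$ converge uniformly to an absolutely continuous representative of $v$, whose derivative is the tangential component of $\nabla v$. This gives (c).

Apply this to $v=f$, with $v_m\in C_c^\infty(\Omega)$. Then $v_m\to r$ everywhere on $\gamma_r$, for almost every $r$. Hence these curves lie in $\Omega$ and are pairwise disjoint, so $\overline{D_{r'}}\subset D_r$ for $r<r'$.

Fix two such levels $r_0<r_1$ and put $\zeta=\min\{(f-r_0)_+,r_1-r_0\}$. As in Urysohn's lemma, the strictly nested sets $D_r$ define a continuous representative of $\zeta$. Shifting the levels by $r_0$ completes the proof. ∎

## 3. Limits of discrete derivatives on the inactive set

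In Sections 3 and 4 we fix $u\in H^1(\Omega)$ and $s\in(2,\infty)$, and consider sequences $h=h_k\to0$ and $u_k\to u$ in $L^s(\Omega)$. We write

$$y_k=S_h(u_k),\quad w_k=|\nabla y_k|,\quad\sigma_k=\nabla y_k+q_k,\qquad Y_k=S(u_k),\quad\omega_k=|\nabla Y_k|,$$

where $q_k$ is a discrete slack variable, extended by zero. By Lemma 2.1, $Y_k$ is bounded in $H^2$. Thus $\omega_k$ is bounded in $H^1$, and $\omega_k\to w$ in $L^2$.

**Lemma 3.1.** *We have $\|y_k-Y_k\|_V^2=o(h)$.*

*Proof.* Let $Q_k$ be a slack variable for $Y_k$, and put $E=\nabla(I_hY_k-Y_k)$. Strong convexity and the minimality of $y_k$ give

$$\tfrac12\|y_k-Y_k\|_V^2\le\int\tfrac12|E|^2+|\nabla Y_k+E|-|\nabla Y_k|-Q_k\cdot E\le\int\tfrac12|E|^2+\min\Big\{2|E|,\frac{|E|^2}{2\omega_k}\Big\}.$$

The set $\Omega\setminus\Omega_h$ contributes $O(h^{3/2})$, since $\nabla Y_k$ is bounded in $L^8$. On $\Omega_h$ we have $\|E\|_2\le Ch$. For fixed $\varepsilon>0$, it therefore remains to estimate the integral of $|E|$ over $\Omega_h\cap\{\omega_k<\varepsilon\}$.

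Let $m$ be the elementwise mean of $\omega_k$. The set $F=\{|\omega_k-m|>\varepsilon\}$ has measure at most $Ch^2/\varepsilon^2$. The union of triangles $F'=\{m\le2\varepsilon\}$ satisfies

$$\Omega_h\cap\{\omega_k<\varepsilon\}\subset F\cup F',\qquad F'\subset F\cup\{\omega_k<4\varepsilon\}.$$

The $L^1$ interpolation estimate, which is valid in two dimensions, yields

$$\int_{F\cup F'}|E|\le\frac{Ch^2}\varepsilon+Ch\int_{F'}|D^2Y_k|\le\frac{Ch^2}\varepsilon+Ch\|D^2Y_k\|_{L^2(\{\omega_k<4\varepsilon\})}.$$

Apply (2.4) to $u_k$, with $u_0=u$. This gives $\limsup h^{-1}\|y_k-Y_k\|_V^2\le C\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. ∎

In particular $y_k\to y$ in $V$. By density and the uniform Lipschitz bound, $S_h\to S$ pointwise on $V^*$.

**Lemma 3.2.** *Let $z\in V$ with $\nabla z=0$ a.e. in $\{w\le\varepsilon\}$. There are $z_k\in V_h$ such that $z_k\to z$ in $V$ and $\nabla z_k=0$ in $\{w_k\le\varepsilon/4\}$.*

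*Proof.* Let $P_T$ be the union of the closed triangles that touch $T$. Let $\bar w_k$ be the continuous piecewise affine function on $\Omega_h$ with nodal values $\bar w_k(x)=\min\{w_k|_T:x\in P_T\}$. Then $\bar w_k\le w_k|_T$ on $P_T$.

Compare these nodal values with the means of $\omega_k$ over neighbourhoods of diameter $Ch$. Poincaré's inequality and Lemma 3.1 give, on $\Omega_h$,

$$\|\bar w_k-\omega_k\|_2+h\|\nabla\bar w_k\|_2\le C\big(\|w_k-\omega_k\|_2+h\|\nabla\omega_k\|_2\big)=o(h^{1/2}).$$

Define

$$\beta_k=\Big(1-64\varepsilon^{-2}\big(|\bar w_k-\omega_k|^2+|\omega_k-w|^2\big)\Big)_+,\qquad\chi=\min\{(2w/\varepsilon-1)_+,1\}.$$

Then $\beta_k\to1$ in measure, and

$$\|\nabla\beta_k\|_1\le C_\varepsilon\big(\|\bar w_k-\omega_k\|_2\|\nabla(\bar w_k-\omega_k)\|_2+\|\omega_k-w\|_2\|\nabla(\omega_k-w)\|_2\big)\to0 .$$

Moreover, $\chi\nabla z=\nabla z$, $\nabla z\wedge\nabla\chi=0$, and $\bar w_k>\varepsilon/4$ wherever $\chi\beta_k>0$.

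Choose $\tilde z_k\in C_c^\infty(\Omega_h)$ converging to $z$ in $V$ so slowly that $\|\nabla\tilde z_k\|_\infty\|\nabla\beta_k\|_1\to0$. Then $\int|\nabla\tilde z_k\wedge\nabla(\chi\beta_k)|\to0$. Lemma 2.2, with the cut-off $\chi\beta_k$, gives $\tilde z_k^-\in H_0^1(\Omega_h)$ with $\tilde z_k^-\to z$ and $\nabla\tilde z_k^-=0$ in $\{\bar w_k\le\varepsilon/4\}$. Thus $\tilde z_k^-$ is constant on $P_T$ whenever $w_k|_T\le\varepsilon/4$. Its Scott–Zhang interpolant [21] has the required properties. ∎

Now fix $f\in V^*$ and put

$$\eta_k=G_h(u_k)f,\qquad\xi_k=1_{\{w_k>0\}}\,w_k^{-1/2}\,q_k\wedge\nabla\eta_k .$$

Since $\nabla\eta_k=0$ where $w_k=0$, we have

$$q_k\wedge\nabla\eta_k=\sqrt{w_k}\,\xi_k,\qquad\|\nabla\eta_k\|_2^2+\|\xi_k\|_2^2=\langle f,\eta_k\rangle\le\|f\|_{V^*}^2.\tag{3.1}$$

We pass to a subsequence with $\eta_k\rightharpoonup\eta$ in $V$, $\xi_k\rightharpoonup\xi$ in $L^2$, and $q_k\rightharpoonup q$ weakly-$*$ in $L^\infty$. The limit $q$ satisfies (2.1). Up to Proposition 4.4, the letter $q$ denotes this particular slack variable.

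**Proposition 3.3.** *We have $q\wedge\nabla\eta=\sqrt w\,\xi$ a.e. in $\{|q|=1\}$. In particular $a(\eta,\eta)\le\|\nabla\eta\|_2^2+\|\xi\|_2^2$. Moreover, $a(\eta,z)=\langle f,z\rangle$ for all $z\in W$.*

*Proof.* On $\{|q|=1\}$ we have $|q_k-q|^2\le2(1-q_k\cdot q)$, so $q_k\to q$ strongly in $L^2$ there. The first two claims now follow from (3.1).

For $z$ and $z_k$ as in Lemma 3.2, we have $z_k\in W_h$ and

$$\int\nabla\eta_k\cdot\nabla z_k+\xi_k\,\frac{q_k\wedge\nabla z_k}{\max\{w_k,\varepsilon/4\}^{1/2}}=\langle f,z_k\rangle .$$

The fraction converges in $L^2$ to $1_{\mathcal I}w^{-1/2}q\wedge\nabla z$. Hence $a(\eta,z)=\langle f,z\rangle$. By Lemma 2.3 this extends to all $z\in W$. ∎

## 4. Convergence of the Bouligand subdifferential

To identify $\eta$ with $G(u)f$, we must show that $\nabla\eta=0$ in $\mathcal A$. We begin in the largest open set $U\subset\Omega$ in which $\nabla y=0$ a.e.

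Let $b$ and $b_k$ be gradients of Newtonian potentials with $-\operatorname{div}b=u$ and $-\operatorname{div}b_k=u_k$ in $\Omega$. Then $b_k\to b$ in $C^{0,\mu}(\overline\Omega)$, where $\mu=1-2/s$. We write

$$\nabla y+q=b+\nabla^\perp\Psi,$$

so that $\Psi$ is locally Lipschitz in $U$. Let $\Gamma$ be a rectifiable curve in $U$ from $x$ to $x'$, parametrized by arclength, with length $\ell(\Gamma)$ and normal $\nu=\dot\Gamma^\perp$. Its *flux* is

$$\Phi(\Gamma)=\lim_{\delta\to0}\int_\Gamma(q*\rho_\delta)\cdot\nu=\Psi(x')-\Psi(x)+\int_\Gamma b\cdot\nu .$$

Clearly $|\Phi(\Gamma)|\le\ell(\Gamma)$. We call $\Gamma$ *saturated* if $\Phi(\Gamma)=\ell(\Gamma)>0$. Subarcs and concatenations of saturated curves are saturated. A point of $U$ is *terminal* if no saturated curve starts at it.

Adding a constant vector to $b$ and $b_k$, and a matching linear function to $\Psi$, does not change $\Phi$. Near a given point we may therefore assume $|b|\le1/4$.

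**Lemma 4.1.** *Let $x_0$ be terminal and $B_r=B_r(x_0)$. For every small $r>0$ there are $\kappa<1$ and a Lipschitz function $\Psi^+$ on $\overline{B_r}$ such that*

$$|b+\nabla^\perp\Psi^+|\le\kappa\ \text{ a.e.},\qquad\Psi^+(x_0)<\Psi(x_0),\qquad\Psi^+>\Psi\ \text{ on }\partial B_r .$$

*Proof.* For $\kappa\in[\frac12,1]$, let $d_\kappa(x)$ be the minimum of $\int_\Gamma(\kappa-b\cdot\nu)$ over all curves in $\overline{B_r}$ from $x_0$ to $x$. Since $|b|\le1/4$, only curves of length at most $5r$ compete, and the minimum is attained.

Appending a segment shows that $d_\kappa$ is Lipschitz and that

$$d_\kappa(x+v)-d_\kappa(x)\le\kappa|v|-b(x)\cdot v^\perp+o(|v|).$$

Hence $|b+\nabla^\perp d_\kappa|\le\kappa$ a.e.

For $x\in\partial B_r$ and a curve $\Gamma$ attaining $d_1(x)$, we have

$$d_1(x)+\Psi(x_0)-\Psi(x)=\ell(\Gamma)-\Phi(\Gamma)>0,$$

because $x_0$ is terminal. By continuity, the left-hand side is at least some $3\varepsilon>0$ on $\partial B_r$. Also $d_1\le d_\kappa+5r(1-\kappa)$. Choose $\kappa<1$ with $5r(1-\kappa)\le\varepsilon$, and put $\Psi^+=\Psi(x_0)-\varepsilon+d_\kappa$. ∎

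**Lemma 4.2.** *Every terminal point has a neighbourhood in which $\nabla\eta=0$ a.e. Moreover, $q\wedge\nabla\eta=0$ a.e. in $U$.*

*Proof.* Let $x_0$ be terminal, let $B\Subset U$ be a small disc centred at $x_0$, and put $\delta=h^{1/4}$. Constants may depend on the radii chosen below, but not on $k$, which is always taken large.

*Step 1: a modified stress.* The field $\pi_k=\sigma_k-b_k$ is orthogonal to $\nabla V_h$. Testing with $I_h\rho_\delta(x-\cdot)$ gives, for $x\in B$,

$$|\operatorname{div}(\pi_k*\rho_\delta)(x)|\le Ch\|\pi_k\|_2\|D^2\rho_\delta\|_2\le Ch\delta^{-3}\to0 .$$

After correcting this divergence with a Newtonian potential, we can write

$$\tilde\sigma_k:=\sigma_k*\rho_\delta=\tilde b_k+\nabla^\perp\Psi_k\ \text{ in }B,\qquad\tilde b_k\to b\text{ uniformly}.$$

The fields $\tilde\sigma_k$ are bounded in $L^4(B)$. Indeed, $q_k+\nabla Y_k$ is bounded in $L^4$, and $\|\nabla(y_k-Y_k)*\rho_\delta\|_\infty\le Ch^{1/2}/\delta$ by Lemma 3.1. They converge weakly to $q$ in $B$. After adding constants, $\Psi_k\to\Psi$ uniformly in $B$.

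Take $r$, $\kappa$ and $\Psi^+$ from Lemma 4.1, with $B_{2r}\subset B$. Then $\psi_k=(\Psi_k-\Psi^+)_+$ belongs to $H_0^1(B_r)$ and is positive on a disc $B_{r'}$ independent of $k$. Put

$$\hat\sigma_k=\tilde\sigma_k-\nabla^\perp\psi_k .$$

This field equals $\tilde\sigma_k$ where $\psi_k=0$. Where $\psi_k>0$, it equals $\tilde b_k+\nabla^\perp\Psi^+$ and has norm at most $(1+\kappa)/2$.

*Step 2: decay of $\nabla y_k$.* Put $N_k(r)=\int_{B_r}(w_k+w_k^2)$. Let $\chi\in C_c^\infty(B_{2r})$, with $0\le\chi\le1$ and $\chi=1$ on $B_r$. The conjugate of $g$ is $g^*(X)=\frac12(|X|-1)_+^2$. It satisfies

$$g^*(\hat\sigma_k)\le g^*(\tilde\sigma_k)\le g^*(\sigma_k)*\rho_\delta,\qquad g^*(\sigma_k)=\tfrac12w_k^2=\sigma_k\cdot\nabla y_k-g(\nabla y_k).$$

We also have $\int\nabla^\perp\psi_k\cdot\nabla y_k=0$. The Fenchel–Young inequality therefore gives, for some $c>0$,

$$cN_k(r')\le\int\chi\big(g(\nabla y_k)+g^*(\hat\sigma_k)-\hat\sigma_k\cdot\nabla y_k\big)\le\int\chi(\sigma_k-\tilde\sigma_k)\cdot\nabla y_k+C\delta N_k(2r).$$

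In the last integral, the part $b_k$ of $\sigma_k$ contributes at most $C\delta^\mu N_k(2r)$. To treat $\pi_k$, let $\tilde y$ be $y_k$ minus its mean over $B_{2r}$, so that $\chi\nabla y_k=\nabla(\chi\tilde y)-\tilde y\nabla\chi$. By orthogonality, the contribution of $\pi_k$ equals $\int\pi_k\cdot R_k$, where

$$R_k=\nabla(1-I_h)\big(\chi\tilde y-(\chi\tilde y)*\rho_\delta\big)-\big(\tilde y\nabla\chi-(\tilde y\nabla\chi)*\rho_\delta\big).$$

Since $\tilde y$ is affine on each triangle, the interpolation estimates and Poincaré's inequality give

$$\|R_k\|_t\le C(h/\delta+\delta)\|\nabla y_k\|_{L^t(B_{2r})},\qquad t=1,2 .$$

As $|\pi_k|\le C+w_k$, we conclude that

$$N_k(r')\le Ch^{\mu/4}N_k(2r).$$

Lemma 4.1 applies at every small radius, so we can repeat the argument inside $B_{r'}$. After finitely many repetitions we find $\varrho>0$ with $N_k(\varrho)\le Ch^6$.

*Step 3: removing the sign.* On each triangle write $\nabla\eta_k=\lambda_k\nabla y_k+Z_k$ with $Z_k\perp\nabla y_k$, where $\lambda_k=0$ and $Z_k=0$ if $w_k=0$. By (3.1) and Step 2,

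$$\int_{B_\varrho}|Z_k|\le N_k(\varrho)^{1/2}\|\xi_k\|_2\le Ch^3 .$$

We claim that $X_k=|\lambda_k|\nabla y_k$ is almost a gradient. Let $d$ be an edge vector, and let $[\,\cdot\,]$ denote the jump across that edge. Neither $\nabla y_k\cdot d$ nor $\nabla\eta_k\cdot d$ jumps. Therefore

$$\big|[X_k]\cdot d\big|=\big|[\,|\lambda_k|\,]\big|\,|\nabla y_k\cdot d|\le\big|[\lambda_k]\,\nabla y_k\cdot d\big|=\big|[Z_k]\cdot d\big|.$$

Summed over all edges in $B_{3\varrho/4}$, these jumps are at most $Ch^2$.

Assign to each edge the value of $X_k\cdot d$ from one adjacent triangle. Along a simple closed edge path in $B_{3\varrho/4}$ these values add up to $O(h^2)$, as one sees by summing over the enclosed triangles. Now integrate them along a spanning tree of the edges of the triangles that meet $B_{\varrho/2}$. This gives a continuous piecewise affine function $v_k$ with

$$\|\nabla v_k-X_k\|_{L^\infty(B_{\varrho/2})}\le Ch .$$

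Since $|X_k|\le|\nabla\eta_k|$, we may subtract constants and assume $v_k\rightharpoonup v$ in $H^1(B_{\varrho/2})$. Let $0\le\chi\in C_c^\infty(B_{\varrho/2})$. Test the discrete state equation with $I_h(\chi v_k)$, which differs from $\chi v_k$ by $O(h)$ in $H^1$. This yields

$$\int\chi\,\sigma_k\cdot\nabla v_k\to\int u\chi v-v\,q\cdot\nabla\chi=\int\chi\,q\cdot\nabla v .$$

We have $|X_k|\le\sigma_k\cdot X_k$ and $|\nabla\eta_k|\le|X_k|+|Z_k|$. Lower semicontinuity and $|q|\le 1$ then give

$$|\nabla\eta|\le q\cdot\nabla v=|\nabla v|\quad\text{a.e. in }B_{\varrho/2}.$$

Apply Lemma 4.1 once more, with a radius below $\varrho/2$, and put $\psi=(\Psi-\Psi^+)_+$. Then

$$0=\int\nabla^\perp\psi\cdot\nabla v=\int_{\{\psi>0\}}\big(q-b-\nabla^\perp\Psi^+\big)\cdot\nabla v\ge(1-\kappa)\int_{\{\psi>0\}}|\nabla v| .$$

Hence $\nabla\eta=0$ a.e. near $x_0$.

*Step 4: the second assertion.* Suppose $\Psi$ is differentiable at $x\in U$ and $|b(x)+\nabla^\perp\Psi(x)|=\kappa_0<1$. A curve of length $t$ starting at $x$ has flux at most $\kappa_0t+o(t)$, so $x$ is terminal. Thus $\nabla\eta=0$ a.e. in $U\cap\{|q|<1\}$. In $U\cap\{|q|=1\}$, Proposition 3.3 applies. ∎

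**Lemma 4.3.** *If $\zeta\in V$ is continuous and $q\wedge\nabla\zeta=0$ a.e. in $U$, then $\zeta$ is constant along every saturated curve.*

*Proof.* It suffices to consider a saturated curve $\Gamma$ in a small disc in which $|b|\le1/4$. A subarc of length $\ell$ from $x$ to $x'$ satisfies

$$\tfrac34\ell\le\Psi(x')-\Psi(x)\le\tfrac54|x'-x|.$$

So $\Gamma$ is bi-Lipschitz, and every disc of radius $t$ contains at most length $Ct$ of it. The trace inequality of Meyers and Ziemer [18] then gives $\int_{\Gamma+d}|v|\le C\|v\|_{W^{1,1}(\mathbb R^2)}$ for all smooth $v$ and all translations $d$.

Apply the divergence theorem to mollifications of $q$ on the strip swept out between $\Gamma$ and $\Gamma+d$. Since $|q|\le1$ and $-\operatorname{div}q=u\in H^1$ there, we obtain $\Phi(\Gamma+d)\ge\ell(\Gamma)-C|d|$ for small $d$. Averaging over $d$ and using $|q-\nu|^2\le2(1-q\cdot\nu)$, we find

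$$\int_\Gamma\int\rho_\delta(d)\,|q(x+d)-\nu(x)|^2\,\mathrm dd\,\mathrm d\mathcal H^1(x)\le C\delta .$$

By hypothesis, $\nu(x)\wedge\nabla\zeta(x+d)=(\nu(x)-q(x+d))\wedge\nabla\zeta(x+d)$. By the Cauchy–Schwarz inequality, the variation of $\zeta*\rho_\delta$ along $\Gamma$ is at most

$$C\delta^{1/2}\Big(\int_\Gamma|\nabla\zeta|^2*\rho_\delta\Big)^{1/2}\le C\|\nabla\zeta\|_{L^2(\Gamma+B_\delta(0))}.$$

This tends to zero, while $\zeta*\rho_\delta\to\zeta$ uniformly on $\Gamma$. ∎

We can now treat the whole active set, including the part outside $U$.

**Proposition 4.4.** *If $\mathcal K_0(u)=\{0\}$, then $\eta\in W$.*

*Proof.* Suppose $\eta\notin W$. By Proposition 3.3 and Lemma 2.3, there is $0\ne z\in V$ with $\nabla z=1_{\mathcal A}\nabla\eta$. Take $\zeta$ from Lemma 2.4. Its gradient vanishes in $\mathcal I$. By Lemma 4.2, it also vanishes near every terminal point, and $\zeta$ satisfies the hypothesis of Lemma 4.3. We show that every good level $r$ satisfies

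$$\operatorname{Per}(D_r)\le\Big|\int_{D_r}\varphi\Big|.\tag{4.1}$$

For small $\varepsilon>0$, consider the open set $O_\varepsilon=\{|\zeta-r|<\varepsilon\}$. We first construct $0\ne v\in BV(\mathbb R^2)$ that vanishes outside $\Omega$, has $Dv$ concentrated in $O_\varepsilon$, and satisfies

$$\int\varphi v\ge(1-\varepsilon)|Dv|(\mathbb R^2).\tag{4.2}$$

*Case 1: $O_\varepsilon\not\subset U$.* Then $|O_\varepsilon\cap\mathcal I|>0$. The function $\chi=(\varepsilon-|\zeta-r|)_+$ satisfies $\nabla y\wedge\nabla\chi=0$. Lemma 2.2 gives $0\neq v\in V$ with $\nabla v=\chi\nabla y$. Thus $\int\varphi v=\int q\cdot\nabla v=\int|\nabla v|$.

*Case 2: $O_\varepsilon\subset U$.* The nonempty compact set $K=\{\zeta=r\}$ has measure zero, so it contains no terminal point. By Lemma 4.3, a saturated curve that starts in $K$ stays in $K$. A maximal such curve has infinite length, since otherwise it could be continued from its endpoint.

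By compactness, this curve has subarcs of length at least $1$ with arbitrarily close endpoints. Closing one of them with a segment gives a closed curve $\Lambda\subset O_\varepsilon$ with $\Phi(\Lambda)\ge(1-\varepsilon)\ell(\Lambda)$. Let $v$ be its winding number. Then $\int X\cdot dDv=\int_\Lambda X\cdot\nu$ for smooth fields $X$. Hence $|Dv|(\mathbb R^2)\le\ell(\Lambda)$, and mollifying $q$ gives $\int\varphi v=\Phi(\Lambda)$. This proves (4.2).

In both cases, the coarea formula provides a set $E_\varepsilon$ of the form $\{\pm v>t\}$, $t>0$, with

$$\Big|\int_{E_\varepsilon}\varphi\Big|\ge(1-\varepsilon)\operatorname{Per}(E_\varepsilon)>0 .$$

The isoperimetric inequality gives $\|\varphi\|_{L^2(E_\varepsilon)}\ge2\sqrt\pi(1-\varepsilon)$. So $|E_\varepsilon|$ stays away from zero as $\varepsilon\to0$.

Choose good levels $r'\in(r-2\varepsilon,r-\varepsilon)$ and $r''\in(r+\varepsilon,r+2\varepsilon)$. The exterior of $\gamma_{r'}$ and the set $D_{r''}$ are open, connected and disjoint from $O_\varepsilon$. So $v$ vanishes on the first and is constant on the second. Up to null sets, either

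$$E_\varepsilon\subset D_{r'}\setminus D_{r''}\qquad\text{or}\qquad D_{r''}\subset E_\varepsilon\subset D_{r'} .$$

Since $|D_{r'}\setminus D_{r''}|\to0$, the second alternative holds for small $\varepsilon$. Thus $E_\varepsilon\to D_r$ in measure, and (4.1) follows from the lower semicontinuity of the perimeter.

Finally, put $\hat v=\int_0^M\operatorname{sign}\big(\int_{D_r}\varphi\big)\,1_{D_r}\,dr$. This is a Lipschitz function of $\zeta$, and $|\nabla\hat v|=|\nabla\zeta|$. By (4.1),

$$\int q\cdot\nabla\hat v=\int\varphi\hat v\ge\int_0^M\operatorname{Per}(D_r)\,dr=\int|\nabla\hat v| .$$

Hence $0\ne\hat v\in\mathcal K_0(u)$, a contradiction. ∎

**Theorem 4.5.** *Under the assumptions of Section 2, let $u\in H^1(\Omega)$ and $2<s<\infty$. The following are equivalent.*

(i) *$\mathcal K_0(u)=\{0\}$.*

(ii) *$S:L^2(\Omega)\to V$ is Gâteaux differentiable at $u$.*

(iii) *Whenever $h_k\to0$, $u_k\to u$ in $L^s(\Omega)$ and $G_k\in\partial_BS_{h_k}(u_k)\cup\{G_{h_k}(u_k)\}$, we have*
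$$\|G_k-G(u)\|_{\mathcal L(L^2(\Omega),V)}\to0 .$$

*In this case $S:L^2(\Omega)\to V$ is Fréchet differentiable at $u$, with $S'(u)=G(u)$. Moreover, in (iii), $G_kf\to G(u)f$ in $V$ for every $f\in V^*$.*

*Proof.* (i) ⇒ (iii). By (2.3) and a small perturbation of $u_k$, we may assume $G_k=G_{h_k}(u_k)$. Propositions 3.3 and 4.4 show that every weak accumulation point $\eta$ of $\eta_k=G_kf$ equals $G(u)f$. Along the corresponding subsequence,

$$\|\nabla\eta_k\|_2^2+\|\xi_k\|_2^2\to\langle f,\eta\rangle=a(\eta,\eta)\le\|\nabla\eta\|_2^2+\|\xi\|_2^2,$$

so the convergence is strong. The operators $G_k$ have norm at most $1$ on $V^*$, and the unit ball of $L^2(\Omega)$ is compact in $V^*$. This gives (iii).

(iii) ⇒ (ii). Let $\varepsilon>0$. By (iii) and the mean value theorem for Lipschitz maps [11, Proposition 2.6.5], there is $\delta>0$ such that

$$\|S_h(u+f)-S_h(u)-G(u)f\|_V\le\varepsilon\|f\|_2\qquad\text{for }h<\delta,\ \|f\|_s<\delta .$$

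Letting $h\to0$ gives the same estimate for $S$. The maps $f\mapsto(S(u+tf)-S(u))/t$ are $1$-Lipschitz on $V^*$, and they converge to $G(u)$ on the dense subspace $L^s(\Omega)$. They therefore converge uniformly on the unit ball of $L^2(\Omega)$. This is Fréchet differentiability.

(ii) ⇒ (i). By density and Lipschitz continuity, $S'(u;f)$ exists for all $f\in V^*$ and is linear in $f$. Let $v\in\mathcal K_0(u)$ and $f=-\Delta v$. By (2.1), $S(u+tf)=y+tv$ for $t>0$. Hence $S'(u;f)=v$.

Now put $X_t=1_{\{|\nabla v|\le1/t\}}\nabla v$. The field $q-tX_t$ has norm at most $1$ and equals $q$ in $\mathcal I$. So $S(u+t\operatorname{div}X_t)=y$. Since $\operatorname{div}X_t\to-f$ in $V^*$, we get $S'(u;-f)=0$. Linearity gives $v=0$. ∎

## 5. Stationarity conditions

We first give a sign condition that excludes kinks. We then show that every local minimizer satisfies it.

**Proposition 5.1.** *Let $u\in H^1(\Omega)$, and suppose that some slack variable satisfies*

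$$q\cdot\nabla u=-|\nabla u|\quad\text{a.e. in }\mathcal A.\tag{5.1}$$

*Then $\mathcal K_0(u)=\{0\}$.*

*Proof.* Suppose $0\ne z\in\mathcal K_0(u)$, and take $\zeta$ from Lemma 2.4. Then $\zeta$ or $-\zeta$ lies in $\mathcal K_0(u)$. Condition (5.1) is invariant under $(u,y,q)\mapsto-(u,y,q)$, so we may assume $\zeta\in\mathcal K_0(u)$.

Put $F=\{\nabla\zeta\ne0\}\subset\mathcal A$. In $F$ we have $q=\nabla\zeta/|\nabla\zeta|$, so $q$ is the inner normal of almost every $\gamma_r$. By (5.1), $\nabla u\wedge\nabla\zeta=0$. By Lemma 2.4(c), $u$ equals a constant $c_r$ on almost every $\gamma_r$.

*The level curves are circles.* Let $\vartheta\in C^1(\mathbb R)$ be nondecreasing with $\vartheta(0)=0$. The functional $v\mapsto\int|\nabla v|-\varphi v$ is nonnegative on $V$ and vanishes at $\vartheta(\zeta)$. Differentiate it along $\vartheta(\zeta)\circ(\mathrm{id}+tX)^{-1}$, where $X\in C_c^\infty(\Omega;\mathbb R^2)$. This is allowed because $\varphi\in L^2$ and $\zeta\in H^1$. Since $\varphi=u$ in $F$, we obtain

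$$\int\vartheta'(\zeta)\big(q^\perp\cdot DX\,q^\perp+u\,X\cdot q\big)|\nabla\zeta|=0 .$$

Parametrize $\gamma=\gamma_r$ counterclockwise by arclength, so that $q=\dot\gamma^\perp$. Use the coarea formula, a countable dense set of fields $X$, and an integration by parts along $\gamma$. For almost every $r$ and all $X$ this gives

$$\int(\dot\gamma-c_r\gamma^\perp)\cdot(X\circ\gamma)'\,dt=0 .$$

Let $m$ be a component of $\dot\gamma-c_r\gamma^\perp$. The identity says that the measure $m\,\dot\gamma^\perp\mathcal H^1|_\gamma$ is curl-free. It is thus the gradient of a function that is constant on each side of $\gamma$, that is, a constant multiple of $D1_{D_r}$. So $m$ is constant, and $\dot\gamma=c_r\gamma^\perp+\text{const}$. As $\gamma$ is closed and counterclockwise, $c_r>0$ and $D_r$ is a disc of radius $1/c_r$.

*Nested circles contradict (5.1).* By the coarea formula, almost every $x\in F$ lies on the boundary of one of these discs, which has radius $1/u(x)$ and inner normal $q(x)$ at $x$. Let $x$ and $x'$ be two such points, with $d=(x-x')\cdot q(x)>0$.

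Then $x'$ has distance at least $d$ from the disc of $x$. The discs are nested, so the disc of $x'$ contains that of $x$. The Hausdorff distance of two nested discs is at most twice the difference of their radii. Hence

$$\frac1{u(x')}-\frac1{u(x)}\ge\frac12(x-x')\cdot q(x).$$

Almost every $x\in F$ is a density point of $F$ at which $u$ is approximately differentiable. We can therefore let $x'\to x$ asymptotically in the direction $-q(x)$. This gives $q\cdot\nabla u\ge u^2/2>0$ a.e. in $F$, contrary to (5.1). ∎

Constant loads satisfy (5.1), so Theorem 4.5 also applies to pipe flow under a constant pressure gradient.

Let $\Pi=(\partial j)^{-1}$, a nondecreasing Lipschitz function on $\mathbb R$. For $j(t)=\frac\alpha2t^2$ on $[u_a,u_b]$ and $j=\infty$ elsewhere, $\Pi(t)$ is the projection of $t/\alpha$ onto $[u_a,u_b]$.

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with piecewise smooth boundary, let $J\in C^1(V)$, and let $j:\mathbb R\to(-\infty,\infty]$ be proper, lower semicontinuous and strongly convex. Let $\bar u$ be a local minimizer of (1.2) in $L^2(\Omega)$ with finite cost, and let $\bar y=S(\bar u)$.*

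*Then $\bar u\in H^1(\Omega)$, $\mathcal K_0(\bar u)=\{0\}$, and $S:L^2(\Omega)\to V$ is Fréchet differentiable at $\bar u$. With $a$ and $W$ taken at $\bar y$, the unique solution $\bar p$ of the adjoint equation*

$$\bar p\in W,\qquad a(\bar p,v)=\langle J'(\bar y),v\rangle\quad\forall v\in W,\tag{5.2}$$

*satisfies*

$$\bar u=\Pi(-\bar p)\quad\text{a.e. in }\Omega.\tag{5.3}$$

*In particular, $\nabla\bar u=0$ a.e. in $\{\nabla\bar y=0\}$.*

*Proof.* Fix a slack variable $q$ for $\bar u$. By (2.1), the set of controls in $V^*$ that produce the state $\bar y$ is the closed convex set

$$\mathcal M=\{-\operatorname{div}(\nabla\bar y+q'):\ |q'|\le1,\ q'=q\text{ in }\mathcal I\}.$$

Since $S$ is $1$-Lipschitz, $\|S(u)-\bar y\|_V\le\operatorname{dist}_{V^*}(u,\mathcal M)$. With $L=\|J'(\bar y)\|_{V^*}+1$, it follows that $\bar u$ is a local minimizer of the convex functional

$$u\mapsto L\operatorname{dist}_{V^*}(u,\mathcal M)+\int j(u).$$

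The sum and chain rules give $p\in V$ with

$$\|p\|_V\le L,\qquad\bar u=\Pi(-p),\qquad\langle u-\bar u,p\rangle\le0\quad\forall u\in\mathcal M.\tag{5.4}$$

The last condition reads $\int_{\mathcal A}(q'-q)\cdot\nabla p\le0$ for all $|q'|\le1$. Hence $q\cdot\nabla p=|\nabla p|$ a.e. in $\mathcal A$.

Since $\Pi$ is Lipschitz and nondecreasing, $\bar u\in H^1(\Omega)$, and $\nabla\bar u$ is a.e. a nonpositive multiple of $\nabla p$. So (5.1) holds. By Proposition 5.1 and Theorem 4.5, $S$ is Fréchet differentiable at $\bar u$ with derivative $G(\bar u)$.

This operator is symmetric, so the gradient of $J\circ S$ at $\bar u$ is $\bar p=G(\bar u)J'(\bar y)$. Local optimality gives $-\bar p\in\partial j(\bar u)$ a.e., which is (5.3). The last claim follows from $\bar p\in W$. ∎

**Corollary 5.3.** *Let $\Omega$, $J$ and $j$ be as in Theorem 5.2, let the meshes be as in Section 2, and let $h_k\to0$ and $2<s<\infty$.*

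(a) *Let $\bar u$ be a local minimizer as in Theorem 5.2, and let $u_k\to\bar u$ in $L^s(\Omega)$. For every choice of $G_k\in\partial_BS_{h_k}(u_k)\cup\{G_{h_k}(u_k)\}$, the discrete adjoint states $G_kJ'(S_{h_k}(u_k))$ converge to $\bar p$ in $V$.*

(b) *Let $J$ be bounded below, and let $u_k$ be a global minimizer of (1.2) with $S$ replaced by $S_{h_k}$. Then a subsequence converges in $L^s(\Omega)$ to a global minimizer of (1.2), and (a) applies to it.*

*Proof.* Part (a) follows from Theorems 4.5 and 5.2, because $J'(S_{h_k}(u_k))\to J'(\bar y)$ in $V^*$.

In (b), the sequence is bounded in $L^2(\Omega)$. A subsequence converges weakly in $L^2(\Omega)$, hence strongly in $V^*$, and its states converge in $V$. By lower semicontinuity and the pointwise convergence $S_h\to S$, the limit is a global minimizer. The derivation of (5.4) also applies to $S_{h_k}$ and bounds this subsequence in $H^1(\Omega)$. The embedding of $H^1(\Omega)$ into $L^s(\Omega)$ is compact. ∎

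**Remark 5.4.** Evaluating $G_h(u)$ requires one linear system, in which the gradient is set to zero on all active triangles. By Corollary 5.3, this choice and every Bouligand derivative yield the same limiting gradient at a local minimizer. No search through the biactive set is needed for consistency there.

## 6. Two examples

The first example shows that Theorem 5.2 does not follow from the regularity of the optimal control.

**Example 6.1.** Let $\overline{B_R(0)}\subset\Omega$, and let $\omega\in C_c^\infty((0,R))$ satisfy $0\le\omega\le1$ and $\omega=1$ on an interval. Put

$$q=-\omega(|x|)\frac{x}{|x|},\qquad u=-\operatorname{div}q .$$

Then $u$ is smooth and $S(u)=0$. The cone $\mathcal K_0(u)$ contains every radial nonincreasing $v\in V$ whose gradient is supported in the annulus $\{|q|=1\}$. By Theorem 4.5, $S$ is not differentiable at $u$.

The second example shows that Theorem 5.2 fails in one dimension, where level sets have no curvature.

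**Example 6.2.** Let $\Omega=(-1,1)$, and let $P$ be the projection onto $[-1,1]$. In terms of $\sigma=y'+q$, system (2.1) reads $\sigma'=-u$ and $y'=\sigma-P\sigma$.

Choose a smooth odd function $\bar\sigma$ that behaves as follows on $[0,1]$. It increases linearly until it exceeds $2$, turns around above $2$, decreases convexly through $[1,2]$, and equals $1$ on a final interval $[t_0,1]$. Put

$$\bar u=-\bar\sigma',\qquad J(y)=\int\bar\sigma''y',\qquad j(t)=\tfrac12t^2 .$$

Since $\bar\sigma$ is odd, $\bar\sigma-P\bar\sigma$ is the derivative of a function in $H_0^1$, which is $S(\bar u)$.

If $u$ is close to $\bar u$ in $L^2$, then $\sigma-\bar\sigma$ has small oscillation. It is also small at some point where $\bar\sigma>2$, because the states are close. Hence $|\sigma-\bar\sigma|\le1$. Integration by parts shows that the costs of $u$ and $\bar u$ differ by

$$\tfrac12\|u-\bar u\|_2^2+\int\bar\sigma''\,(P\bar\sigma-P\sigma).$$

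The integrand vanishes where $|\bar\sigma|\le1$ or $|\bar\sigma|>2$, and it is nonnegative elsewhere. So $\bar u$ is a strict local minimizer.

The function $v\in H_0^1$ with $v'=1_{(t_0,1)}-1_{(-1,-t_0)}$ belongs to $\mathcal K_0(\bar u)$. The proof of (ii) ⇒ (i) in Theorem 4.5 does not depend on the dimension. Hence $S$ is not differentiable at $\bar u$.

## 7. Conclusions

On convex planar domains with piecewise smooth boundary, the kinks of the Bingham solution operator never occur at a local minimizer of (1.2). Minimizers satisfy the classical system (5.2)–(5.3), which contains no condition on a biactive set. For linear elements on quasi-uniform meshes, the discrete Bouligand derivatives are consistent exactly at those $H^1$ controls at which the continuous operator is differentiable, and hence at all local minimizers.

We have not proved convergence rates, nor that arbitrary discrete stationary points converge to solutions of (5.2)–(5.3). Nonconvex domains, spatially varying control bounds and higher dimensions are not covered.
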